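# HingeWit: Total Variation Lower Bounds that Dominate Every Moment Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds on the Total Variation (TV) distance certify that two classes can be told apart. Murti and Bhattacharyya [17] obtain such a bound from two moments of a witness function, and use it to approach $D_k$, the least TV distance compatible with given moments of order at most $k$. Lasserre's semidefinite bound is stronger, but it also lies below $D_k$. We show that a witness bound based on the hinge loss lies *above* $D_k$, for every order, dimension and support. It is the greatest convex lower bound that vanishes when the moments agree. Our algorithm, HingeWit, certifies it to accuracy $\varepsilon$ by linear programming from $O(d^k/\varepsilon^2)$ samples in dimension $d$, assuming only that the moments exist. For fixed $k\ge4$, this sample size is optimal among procedures that return a test. We also prove that moments cannot replace the samples. It is NP-hard to distinguish $D_4\ge1-2^{-d}$ from $D_4\le2^{-d}$. Moreover, already in $\mathbb R^3$, every semidefinite moment bound, of any order and size, is arbitrarily close to $0$ on pairs for which $D_4$ is arbitrarily close to $1$.

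## 1 Introduction

Many methods for editing a classifier begin by asking which of its components separate the classes. The natural measure of separation is the TV distance between class-conditional feature distributions, which is hard to compute. The main result of [17] (Theorem 1 there) replaces it by the assumption-free bound

$$\mathrm{TV}(P,Q)\ \ge\ \frac{(\mathbb E_Pf-\mathbb E_Qf)^2}{2(\mathbb E_Pf^2+\mathbb E_Qf^2)},\tag{1}$$

valid for every square-integrable *witness* $f$. Optimizing over polynomials of degree $r$ gives their Theorem 2, namely $D_{2r}\ge S_r/(2+S_r)$, where $S_r$ is the Fisher discriminant of the monomials. They name tractable, assumption-free lower bounds from moments or from samples as an open problem.

To our knowledge, the strongest tractable bound from $2r$ moments in the literature is that of Lasserre [16], written $\mathrm{Las}_{2r}$. In this work, we study a bound $H_{2r}$ that satisfies

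$$\frac{S_r}{2+S_r}\ \le\ \mathrm{Las}_{2r}\ \le\ D_{2r}\ \le\ H_{2r}\ \le\ \mathrm{TV}.\tag{2}$$

No valid function of the moments can exceed $D_{2r}$. The bound $H_{2r}$ is computed from the samples that would otherwise serve to estimate those moments. Our contributions are as follows.

**The greatest convex witness bound:** Theorem 1 characterizes $H$ exactly and shows that it dominates every moment bound. It implies (1), as well as sharp closed forms for $p$-th moments (Corollary 1).

**Limits of moment-based bounds:** Theorem 2 shows that, unless P = NP, no polynomial-time function of the moments approximates $D_4$, even with access to moments of any fixed higher order. Theorem 3 gives an unconditional counterpart for semidefinite bounds. Our gain over all of these methods can therefore be arbitrarily close to 1.

**Certification at the optimal rate:** Theorem 4 attains $H$, and hence at least $D_k$, in polynomial time and with the optimal statistical error. It needs no bounds on the features, their tails, or the errors of moment estimates.

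### 1.1 Related Work

**Moment bounds** Nishiyama [19] found the tight TV bound on the line given means and variances. It is closely tied to the Minimax Probability Machine [15]. Frigyik and Gupta [12] study the worst-case Bayes error through distributions that share an atom, a device we also use. Lasserre [16] and Bach [1, 2] give semidefinite and spectral relaxations, all of which lie below the optimal moment bound for the divergence considered. Bertsimas and Popescu [5] proved that *exact* Chebyshev bounds are NP-hard, for four moments on $\mathbb R^d$ and for two on the orthant. Theorem 2 gives an almost maximal approximation gap for the TV distance at the same orders. Theorem 3 uses the local method of Scheiderer [21], in the analytic form due to Fawzi [9]. Those papers exclude exact semidefinite representations, whereas we exclude approximation of $D_4$.

**Hinge loss** The inequality $H\le\mathrm{TV}$ is standard [18], and Theorem 1(a) is a population form of support vector duality [4]. Ben-David et al. [3] show that the hinge is optimal among convex surrogates up to a factor of two, in a worst-case margin sense. Closest to Theorem 1(b) is the duality of Farnia and Tse [8], who fix both the moments and the mixture $P+Q$. Their program also lies above $D_k$, but its generalization bound requires bounded features and regularization, and Theorem 1(c) shows that $H$ dominates it. Our algorithm follows the repeat-and-validate scheme of $L^1$ polynomial regression [14], which is linked to moment matching in [13]. We use Feige's inequality [10] to remove the factor $1/\varepsilon$ that the repetitions cost in that scheme.

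## 2 Background and Notation

**Notation** Let $\mathcal X\subseteq\mathbb R^d$ be a Borel set, and let $\varphi:\mathcal X\to\mathbb R^{N-1}$ be measurable. The witness space is $\mathcal F=\{u_0+u^\top\varphi\}$. Distributions are probability measures on $\mathcal X$ under which $\varphi$ is integrable. We write $P\sim Q$ when $\mathbb E_Pf=\mathbb E_Qf$ for all $f\in\mathcal F$. The polynomials of degree at most $k$ form the space $\mathcal F_k$, with $N=\binom{d+k}{k}$, and a subscript $k$ refers to this space. Finally, $s_+=\max(s,0)$ and $[s]=\min(s_+,1)$.

**Background** A *test* is a measurable $h:\mathcal X\to[0,1]$. Its advantage is $\mathrm{Adv}(h)=\mathbb E_Ph-\mathbb E_Qh$. We have $\mathrm{TV}(P,Q)=\max_h\mathrm{Adv}(h)$. The common part $P\wedge Q$ has mass $1-\mathrm{TV}(P,Q)$, which is twice the Bayes error under equal priors.

For laws with finite means, $\mu\le_{\rm cx}\nu$ means that $\int\Psi\,d\mu\le\int\Psi\,d\nu$ for every real-valued convex $\Psi$. A *spectrahedral shadow* is an affine image of the intersection of a positive semidefinite cone with an affine subspace.

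## 3 Certifying Separation with Witness Functions

We consider three questions.

1. **Strength:** Which lower bound makes the best use of a witness space?
2. **Moments:** Can the best moment bound be approached efficiently from the moments?
3. **Samples:** How many samples are needed to reach it?

**Definition 1.** The *optimal moment bound* and the *hinge witness bound* are

$$D_{\mathcal F}(P,Q)=\inf_{P'\sim P,\ Q'\sim Q}\mathrm{TV}(P',Q'),\qquad H_{\mathcal F}(P,Q)=1-\inf_{f\in\mathcal F}\mathcal L(f),$$

where $\mathcal L(f)=\mathbb E_P(1-f)_++\mathbb E_Qf_+$.

Thus $D_k$ is the quantity $D_{\rm TV}(\mathbf P,\mathbf Q;k)$ of [17], and it is nondecreasing in $k$. Since $1-(1-f)_+\le[f]\le f_+$, every witness satisfies

$$\mathrm{TV}(P,Q)\ge\mathrm{Adv}([f])\ge1-\mathcal L(f).\tag{3}$$

Call $(a,b)\in\mathcal F^2$ a *certificate* if $a\ge0$, $b\ge0$ and $a+b\ge1$ on $\mathcal X$. Integrating $a+b$ against $P'\wedge Q'$ shows that

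$$D_{\mathcal F}(P,Q)\ge1-\mathbb E_Pa-\mathbb E_Qb.\tag{4}$$

**Definition 2.** A *semidefinite bound of order $K$* is a function
$$B(P,Q)=\sup_{(a,b)\in\mathcal C}(1-\mathbb E_Pa-\mathbb E_Qb),$$
where $\mathcal C\subseteq\mathcal F_K^2$ is a fixed nonempty spectrahedral shadow of certificates.

In dual form and in our normalization, $\mathrm{Las}_{2r}$ is the case in which $a$, $b$ and $a+b-1$ are sums of squares [16, Section 3.1]. Definition 2 also covers its strengthenings by multipliers such as $(1+|x|^2)^j$. The choice $a=(1-f)^2/2$, $b=(1+f)^2/2$ gives (1) once the scale of $f$ is optimized. This proves the first two inequalities of (2).

## 4 Witness Function-Based Lower Bounds beyond Moments

This section characterizes $H$, derives closed forms from it, and establishes the limits of moment-based methods.

### 4.1 The Greatest Convex Witness Bound

**Theorem 1.** *Let $P,Q$ be arbitrary distributions.*

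*(a) $H_{\mathcal F}(P,Q)$ is the least $t\in[0,1]$ for which there are distributions with*
$$P=(1-t)P_0+tP_1,\qquad Q=(1-t)Q_0+tQ_1,\qquad P_0\sim Q_0.\tag{5}$$

*(b) $D_{\mathcal F}(P,Q)\le H_{\mathcal F}(P,Q)\le\mathrm{TV}(P,Q)$.*

*(c) $H_{\mathcal F}$ is the greatest jointly convex lower bound on $\mathrm{TV}$ that vanishes whenever $P\sim Q$.*

*(d) If $\varphi_\#P$ and $\varphi_\#Q$ denote the laws of the feature vector, then*
$$H_{\mathcal F}(P,Q)=\min\{\mathrm{TV}(\mu,\nu):\ \mu\le_{\rm cx}\varphi_\#P,\ \ \nu\le_{\rm cx}\varphi_\#Q\}.$$
*A pair supported on at most three points attains the minimum.*

*Proof Sketch.* Minimax duality gives (5). Replacing $Q_0$ by $P_0$ preserves the moments of $Q$ and creates an overlap of mass $1-t$. Parts (c) and (d) follow by applying convexity to (5). See Appendix A.1. $\square$

*Remark 4.1.* By (d), minimizing $H$ gives the exact worst-case TV distance over any two families of feature laws that are closed downward in $\le_{\rm cx}$. Examples include a given mean with a bounded covariance, a bounded moment generating function, or a convex support.

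*Remark 4.2.* With unrestricted witnesses, (3) recovers TV exactly. The supremum of (1) is only $\frac12\int(dP-dQ)^2/(dP+dQ)$, which equals $\mathrm{TV}^2$ for Bernoulli laws with parameters $(1\pm t)/2$.

### 4.2 Closed Forms and Discriminant-Based Classifiers

For $1<p<\infty$, define
$$\omega_p(t)=\big((1-t)+(1-t)^pt^{1-p}\big)^{-1/p}.$$
This is an increasing bijection from $[0,1]$ onto $[0,\infty]$.

**Corollary 1.** *Let $f\in\mathcal F$ have $\Delta=|\mathbb E_Pf-\mathbb E_Qf|>0$. Suppose that $\sigma_P=\|f-\mathbb E_Pf\|_{L^p(P)}$ and the analogous $\sigma_Q$ are finite. Then*
$$\mathrm{TV}(P,Q)\ge H_{\mathcal F}(P,Q)\ge\omega_p^{-1}\Big(\frac{\Delta}{\sigma_P+\sigma_Q}\Big).$$
*No larger function of $(\Delta,\sigma_P,\sigma_Q)$ is a lower bound on $\mathrm{TV}$ for all $P,Q,f$.*

*Proof Sketch.* Apply Jensen's inequality to each component of (5), as in resilience arguments in robust statistics [23]. See Appendix A.2. $\square$

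For $p=2$, we obtain
$$H_{\mathcal F}\ \ge\ \frac{\Delta^2}{\Delta^2+(\sigma_P+\sigma_Q)^2}\ \ge\ \frac{\Delta^2}{\Delta^2+2\sigma_P^2+2\sigma_Q^2}\ \ge\ \frac{\Delta^2}{2(\mathbb E_Pf^2+\mathbb E_Qf^2)}.$$
The three fractions are Nishiyama's bound, the Fisher bound of [17], and (1). So $H$ dominates all three using the same witnesses. For small $\rho=\Delta/(\sigma_P+\sigma_Q)$, Corollary 1 is asymptotic to $\rho^{p/(p-1)}$. This improves the quadratic order when $p>2$ and allows infinite variance when $p<2$.

### 4.3 Limits of Moment-Based Lower Bounds

One might hope to reach $D_k$ while storing only moments. The next two results rule this out. The orthant is included because ReLU features take their values there.

**Theorem 2.** *Let $(\mathcal X,k)$ be $(\mathbb R^d,4)$ or $([0,\infty)^d,2)$, and fix $K\ge k$. The input consists of $d$ and the rational moments of order at most $K$ of two distributions with densities on $\mathcal X$. It is NP-hard to distinguish between*
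$$D_k(P,Q)\ge1-2^{-d}\qquad\text{and}\qquad D_K(P,Q)\le2^{-d}.$$

*Proof Sketch.* The moments confine $P$ and $Q$ near two algebraic sets that meet exactly when a formula is satisfiable. Light, distant atoms allow almost all the mass to move to any solution without changing a moment. See Appendix A.3. $\square$

Consequently, unless P = NP, every valid polynomial-time moment bound returns at most $2^{-d}$ on infinitely many inputs with $H_k\ge D_k\ge1-2^{-d}$. The orders 4 and 2 cannot be lowered (Remark A.2).

**Theorem 3.** *Let $d\ge3$ and $K\ge4$, and let $B$ be any semidefinite bound of order $K$ on $\mathbb R^d$. For every $\varepsilon\in(0,1)$ there are $P,Q$ with densities and finite moments such that*
$$B(P,Q)\le\varepsilon\qquad\text{and}\qquad H_4(P,Q)\ge D_4(P,Q)\ge1-\varepsilon.$$

*Proof Sketch.* Four moments separate the ten zeros of a certain nonnegative quartic from a small translate of them, but squares of quadratics do not. At a small enough scale around a generic point, no semidefinite description does better than sums of squares. See Appendix A.4. $\square$

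## 5 HingeWit: An Algorithm for Certified Lower Bounds

We now show that $H_{\mathcal F}$ can be certified from samples, even when the moments cannot be estimated at any rate.

---

**Algorithm 1: HingeWit**

**Input:** independent pairs $(X_i,Y_i)$, $i\le2n$, with law $P\otimes Q$, and $\delta\in(0,1)$.

1. Set $J=\lceil26\ln(2/\delta)\rceil$, $m=\lfloor n/J\rfloor$ and $\tau=\sqrt{\ln(4J/\delta)/n}$.
2. From the first $n$ pairs, form disjoint blocks $I_1,\dots,I_J$ of size $m$.
3. For each $j$, let $f_j$ minimize $\sum_{i\in I_j}\big((1-f(X_i))_++f(Y_i)_+\big)$ over $\mathcal F$.
4. Let $\hat A_j$ be the average of $[f_j(X_i)]-[f_j(Y_i)]$ over the last $n$ pairs. Choose $\hat\jmath$ maximizing $\hat A_j$.

**Output:** the test $\hat h=[f_{\hat\jmath}]$ and the bound $\hat L=\hat A_{\hat\jmath}-\tau$.

---

Step 3 is a linear program in $N+2m$ variables. The running time is therefore polynomial in $n$, $N$ and the bit length of the features.

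**Theorem 4.** *There are universal constants $C,c>0$ with the following properties.*

*(a) For all $P,Q$ and $n\ge J$, with probability at least $1-\delta$,*
$$H_{\mathcal F}(P,Q)-C\sqrt{\frac{N\ln(2/\delta)}{n}}\ \le\ \hat L\ \le\ \mathrm{Adv}(\hat h)\ \le\ \mathrm{TV}(P,Q).$$

*(b) Let $k\ge4$ and $d\ge2k$. For every procedure that produces a test $h$ from $n$ samples of each distribution, there are $P,Q$ on $\mathbb R^d$ such that, with probability at least $1/4$,*
$$\mathrm{Adv}(h)\le D_k(P,Q)-c\min\Big\{1,\sqrt{\lfloor d/k\rfloor^k/n}\Big\}.$$

*Proof Sketch.* The empirical hinge loss need not concentrate. Feige's inequality nevertheless keeps it below its mean plus $1/m$ with constant probability, and the clipped witnesses satisfy a uniform VC bound. Part (b) is Assouad's method on a set where $k$ moments determine the law. See Appendix A.5. $\square$

For model editing, take $P$ and $Q$ to be the laws of a filter's output on a class and on its complement. Then $(1-\hat L)/2$ is a certified upper bound on that filter's Bayes error under equal priors. Unlike [17, Theorem 3], this requires no error radii for the moments.

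## 6 Conclusions

The witness inequality of [17] extends to a bound that dominates everything the corresponding moments can certify, and linear programming attains this bound at the optimal rate. From the moments alone, neither semidefinite bounds nor, unless P = NP, polynomial-time algorithms can do the same.

The method must retain samples rather than moments. Theorem 4(b) concerns procedures that return a test, and we do not claim it for those that return only a number. Our results are theoretical, and their effect on pruning and unlearning remains to be measured.

# Appendix

## A Proofs of Main Results

### A.1 Proof of Theorem 1

**(a)** Put $\tilde\varphi=(1,\varphi)$. Let $\mathcal K$ be the set of points
$$\big(\mathbb E_P\alpha,\ \mathbb E_P[\alpha\tilde\varphi]-\mathbb E_Q[\beta\tilde\varphi]\big),$$
where $\alpha\in L^\infty(P)$ and $\beta\in L^\infty(Q)$ take values in $[0,1]$. Since $\tilde\varphi$ is integrable, $\mathcal K$ is a continuous linear image of a weak-$*$ compact convex set. Hence it is compact and convex.

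Using $s_+=\max_{0\le\alpha\le1}\alpha s$, we get
$$\mathcal L(u^\top\tilde\varphi)=\max_{(s,v)\in\mathcal K}(s-u^\top v).$$
The objective is affine in each argument and $\mathcal K$ is compact, so the minimax theorem [22] gives
$$1-H_{\mathcal F}=\max_{(s,v)\in\mathcal K}\ \inf_u\,(s-u^\top v)=\max\{s:(s,0)\in\mathcal K\}.$$

Finally, $(1-t,0)\in\mathcal K$ is equivalent to (5), through $(1-t)P_0=\alpha P$ and $(1-t)Q_0=\beta Q$. The constant coordinate of $\tilde\varphi$ ensures that these two masses agree. Components of weight zero can be chosen freely.

In the remaining parts, fix (5) with $t=H_{\mathcal F}(P,Q)$.

**(b)** The distribution $Q'=(1-t)P_0+tQ_1$ satisfies $Q'\sim Q$ and $\mathrm{TV}(P,Q')\le t$. Thus $D_{\mathcal F}\le t$. The other inequality is (3).

**(c)** As a supremum of affine functions of $(P,Q)$, $H_{\mathcal F}$ is jointly convex. By (a), it vanishes when $P\sim Q$. Any lower bound $B$ with these two properties satisfies
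$$B(P,Q)\le(1-t)B(P_0,Q_0)+tB(P_1,Q_1)\le t.$$

**(d)** Let $(\mu,\nu)$ be feasible and let $g$ be affine. The functions $(1-g)_+$ and $g_+$ are convex, so (3) applied to $(\mu,\nu)$ gives $\mathrm{TV}(\mu,\nu)\ge1-\mathcal L(g\circ\varphi)$. Hence $\mathrm{TV}(\mu,\nu)\ge t$.

Conversely, put $z=\mathbb E_{P_0}\varphi=\mathbb E_{Q_0}\varphi$, $z_P=\mathbb E_{P_1}\varphi$ and $z_Q=\mathbb E_{Q_1}\varphi$. By Jensen's inequality, the laws $(1-t)\delta_z+t\delta_{z_P}$ and $(1-t)\delta_z+t\delta_{z_Q}$ are feasible. Their distance is at most $t$. $\square$

### A.2 Proof of Corollary 1

Take (5) with $t=H_{\mathcal F}$. Then $t>0$ because $\Delta>0$, and we may assume $t<1$. The central $L^p$ norm of a Bernoulli$(t)$ variable is
$$\psi=\big(t^p(1-t)+(1-t)^pt\big)^{1/p}=t/\omega_p(t).$$
Let $z,z_P,z_Q$ be the means of $f$ under $P_0,P_1,Q_1$. Jensen's inequality gives $\sigma_P\ge\psi|z_P-z|$ and $\sigma_Q\ge\psi|z_Q-z|$. Therefore
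$$\Delta=t|z_P-z_Q|\le\omega_p(t)(\sigma_P+\sigma_Q).$$

For sharpness, suppose $\sigma_P+\sigma_Q>0$, since otherwise the bound is 1. Set $t=\omega_p^{-1}(\Delta/(\sigma_P+\sigma_Q))$ and $f(x)=x$. The laws $(1-t)\delta_0+t\delta_{\sigma_P/\psi}$ and $(1-t)\delta_0+t\delta_{-\sigma_Q/\psi}$ have the prescribed parameters and are at distance $t$. $\square$

### A.3 Proof of Theorem 2

We reduce from Positive 1-in-3 SAT, which is NP-complete [20]. Given $A\in\{0,1\}^{s\times n}$ with three ones per row, it asks whether $Aw=\mathbf 1$ for some $w\in\{0,1\}^n$.

Let $d=3n+s$, with coordinates $(x,y,u)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{n+s}$. Define
$$\Lambda(x,y)=(x+y-\mathbf 1,\ Ax-\mathbf 1),\qquad a=|u|^2+\sum_i(x_iy_i)^{k/2},\qquad b=|u-\Lambda(x,y)|^2.$$
Both $a$ and $b$ lie in $\mathcal F_k$ and are nonnegative on $\mathcal X$.

**Step 1: moving an atom.** Let $\ell_1,\dots,\ell_{K+1}$ be the Lagrange polynomials for the nodes $1,\dots,K+1$. For an integer $R\ge1$, put $c_j=\ell_j(1/R)-\ell_j(0)$. Every univariate $q$ of degree at most $K$ satisfies
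$$q(1)-q(0)=\sum_jc_j\,q(jR).$$
In particular, $\sum_jc_j=0$. Hence $\alpha=\sum_j(-c_j)_+\delta_{jR}$ and $\beta=\sum_j(c_j)_+\delta_{jR}$ have a common mass $\gamma\le C_K/R$, where $C_K$ depends only on $K$. Choose $R$ with $O(d)$ bits so that $2n\gamma\le2^{-d}$. The identity above says that
$$\nu_1=\frac{\delta_1+\alpha}{1+\gamma}\ \sim_K\ \nu_0=\frac{\delta_0+\beta}{1+\gamma}.$$
For $e\in\{0,1\}$, the law $\nu_e$ is supported on $[e,\infty)$. On the two nonnegative half-axes of $\mathbb R^2$, define
$$\rho_1=\frac{\delta_{(1,0)}+\alpha\otimes\delta_0+\delta_0\otimes\beta}{1+2\gamma},\qquad\rho_0=\frac{\delta_{(0,1)}+\beta\otimes\delta_0+\delta_0\otimes\alpha}{1+2\gamma}.$$
Both numerators match $\delta_{(0,0)}+\beta\otimes\delta_0+\delta_0\otimes\beta$ up to order $K$, so $\rho_1\sim_K\rho_0$.

**Step 2: the instance.** Under $P$, the pairs $(x_i,y_i)$ are independent with law $\rho_1$, and $u=0$. Under $Q$, the $2n$ coordinates of $(x,y)$ are independent with law $\nu_1$, and $u=\Lambda(x,y)$.

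Both laws live on the orthant, and $\mathbb E_Pa=\mathbb E_Qb=0$. Since $K$ is fixed, their moments can be computed in polynomial time by expanding products and using independence.

**Step 3: satisfiable instances.** Let $w$ be a solution. Define $P'$ like $P$, but with law $\rho_{w_i}$ for $(x_i,y_i)$. Define $Q'$ like $Q$, but with law $\nu_{w_i}$ for $x_i$ and $\nu_{1-w_i}$ for $y_i$.

Independence and the affinity of $\Lambda$ give $P'\sim_KP$ and $Q'\sim_KQ$. Under $Q'$ we have $\Lambda(x,y)\ge\Lambda(w,\mathbf 1-w)=0$ coordinatewise, so both laws live on the orthant. Each gives mass at least $1-2n\gamma$ to the point $(w,\mathbf 1-w,0)$. Hence $D_K\le2^{-d}$.

**Step 4: unsatisfiable instances.** We claim that $a+b\ge10^{-4}$ on $\mathcal X$. At a point where this fails, $\|\Lambda(x,y)\|_\infty<0.02$, and $\min(|x_i|,|y_i|)<0.1$ for all $i$. So each $x_i$ is within $0.12$ of some $w_i\in\{0,1\}$. Then $\|Aw-\mathbf 1\|_\infty<0.38$, and integrality makes $w$ a solution, a contradiction.

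Thus $10^4(a,b)$ is a certificate, and (4) gives $D_k=1$.

**Step 5: densities.** Convolve all the laws with the uniform law on $[0,\eta]^d$. This preserves the orthant and the relation $\sim_K$, and it does not increase TV. So Step 3 still applies.

After convolution, $\mathbb E_Pa+\mathbb E_Qb$ is a polynomial in $\eta$ of degree at most 4. Its constant term is zero, and its coefficients are computable in polynomial time. We can therefore compute a rational $\eta>0$ that makes it at most $10^{-4}2^{-d}$. For unsatisfiable instances, (4) now gives $D_k\ge1-2^{-d}$. $\square$

*Remark A.1.* The pair $(\delta_0,\nu_1)$ has $H_1=1$, by the witness $1-x$, while $D_K\le\mathrm{TV}(\delta_0,\nu_0)\le\gamma$. So the gap between $D$ and $H$ in (2) can also be arbitrarily close to 1.

*Remark A.2.* Lower orders are easy. On the orthant, $D_1=0$, because $(1-t)\delta_0+t\delta_{\mu/t}$ has mean $\mu$ for all $t\in(0,1]$. On $\mathbb R^d$, a familiar argument in the style of [12, 15] gives $D_2=D_3=\kappa^2/(1+\kappa^2)$. Here $\kappa=\sup_{f\in\mathcal F_1}\Delta/(\sigma_P+\sigma_Q)$, with $p=2$, is the value of the Minimax Probability Machine.

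Indeed, Corollary 1 gives the lower bound. For the upper bound, assume $\kappa<\infty$. The two covariance ellipsoids of radius $\kappa$ about the means cannot be strictly separated, so they share a point $z$. Every affine $g$ then satisfies $g(z)^2\le(1+\kappa^2)\mathbb E_Pg^2$.

Let $\kappa^2/(1+\kappa^2)<t<1$, and work on the affine hull of the support of $P$. Nonnegative polynomials of degree at most 3 are sums of squares of affine functions. So the functional $g\mapsto\mathbb E_Pg-(1-t)g(z)$ is strictly positive on the nonzero ones, and such a functional has a representing measure [11]. The same holds for $Q$. Both moment sequences thus admit an atom of mass $1-t$ at $z$, whence $D_3\le t$.

### A.4 Proof of Theorem 3

We need three lemmas. The first rests on a classical inequality for the kurtosis of five numbers. Quartics with ten zeros are studied in [7].

**Lemma 1.** *There is a nonnegative quartic $\Phi$ on $\mathbb R^3$, tending to infinity at infinity, whose zero set $Z$ has ten points. No nonzero polynomial of degree at most 2 vanishes on $Z$.*

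*Proof.* Let $E=\{v\in\mathbb R^5:\sum v_i=0\}$, and minimize $\sum v_i^4$ on the unit sphere of $E$. By Lagrange multipliers, the coordinates of a minimizer are roots of a single cubic with no quadratic term. So they take either two values, or three values that sum to zero. Up to scaling and permutation, the candidates are
$$(4,-1,-1,-1,-1),\quad(1,-1,0,0,0),\quad(1,1,-1,-1,0),\quad(2,2,2,-3,-3).$$
Their ratios $\sum v_i^4/(\sum v_i^2)^2$ are $13/20$, $1/2$, $1/4$ and $7/30$. Therefore the form $30\sum v_i^4-7(\sum v_i^2)^2$ is nonnegative on $E$. It vanishes exactly on the ten lines spanned by $v_{ij}=2\cdot\mathbf 1-5(e_i+e_j)$, $i<j$.

Let $\Phi(z)$ be this form evaluated at $(1,z_1,z_2,z_3,-1-z_1-z_2-z_3)$. None of the ten lines lies in $\{v_1=0\}$. Hence $\Phi$ has ten zeros and a positive definite leading form.

We have $\langle v_{ij},v_{kl}\rangle=25|\{i,j\}\cap\{k,l\}|-20$. So the Gram matrix of the ten matrices $v_{ij}v_{ij}^\top$ is
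$$875I+25\,\mathbf 1\mathbf 1^\top+375\,\Pi,$$
where $\Pi$ is the adjacency matrix of the Petersen graph. The least eigenvalue of $\Pi$ is $-2$, so the Gram matrix is positive definite. The ten matrices therefore span the ten-dimensional space of symmetric tensors on $E$. Thus no nonzero quadratic form on $E$ vanishes at every $v_{ij}$, and homogenization gives the last claim. $\square$

**Lemma 2.** *For $d\ge3$, $K\ge4$ and $\varepsilon\in(0,1)$, there are $P,Q$ with densities and finite moments such that $D_4(P,Q)\ge1-\varepsilon$ and*
$$\mathbb E_Qq^2>(1-\varepsilon)\,\mathbb E_Pq^2\quad\text{for every polynomial }q\ne0\text{ of degree at most }K/2.\tag{6}$$

*Proof.* Regard $\Phi$ as a polynomial on $\mathbb R^d$. Let $P^\circ=\mathrm{Unif}(Z)\otimes\mathcal N(0,I_{d-3})$, and let $Q^\circ$ be its translate by $\tau e_1$. By Lemma 1, the form $\mathbb E_{P^\circ}q^2$ is positive definite on $\mathcal F_2$. Fix $\tau>0$ small enough that $Z\cap(Z+\tau e_1)=\emptyset$ and that
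$$V(q)=\mathbb E_{Q^\circ}q^2-(1-\varepsilon/2)\,\mathbb E_{P^\circ}q^2$$
is positive definite on $\mathcal F_2$.

By Lemma 1, $c_0=\inf\big(\Phi+\Phi(\cdot-\tau e_1)\big)$ is positive. Hence $a=\Phi/c_0$ and $b=\Phi(\cdot-\tau e_1)/c_0$ form a certificate, and $\mathbb E_{P^\circ}a=\mathbb E_{Q^\circ}b=0$.

Let $\Gamma_R=\mathcal N(0,R^2I_d)$, and choose $C_1\ge1$ with $\mathbb E_{\Gamma_R}b\le C_1R^4$ for all $R\ge1$. Put
$$\eta=\frac{\varepsilon}{2C_1R^4},\qquad Q^R=\frac{Q^\circ+\eta\Gamma_R}{1+\eta}.$$
Then $\mathbb E_{Q^R}b\le\varepsilon/2$.

For $q$ of degree at most $K/2$, write $q=q'+q''$, where $q'$ collects the monomials of degree at most 2. In the Euclidean norm on coefficients, there are positive constants independent of $R$ such that
$$V(q)\ge c_2\|q'\|^2-C_2\|q''\|^2,\qquad\mathbb E_{\Gamma_R}q^2\ge c_3R^6\|q''\|^2.$$
The first estimate follows from Young's inequality, and the second by rescaling to $\Gamma_1$. Since $\eta R^6\to\infty$, the form $V(q)+\eta\,\mathbb E_{\Gamma_R}q^2$ is positive definite for large $R$. As $(1-\varepsilon/2)/(1+\eta)\ge1-\varepsilon$, the pair $(P^\circ,Q^R)$ satisfies (6).

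Finally, obtain $P,Q$ by convolving both laws with a sufficiently narrow Gaussian. By continuity of the moments, (6) persists and $\mathbb E_Pa+\mathbb E_Qb\le\varepsilon$. Now apply (4). $\square$

The third lemma is the local argument of [21, 9], in the form we need.

**Lemma 3.** *Let $\mathcal B\subseteq\mathcal F_K$ be a nonempty spectrahedral shadow of polynomials that are nonnegative on $\mathbb R^d$. Let $T$ be a linear functional on $\mathcal F_K$ with $T(q^2)>0$ for all $q\ne0$ of degree at most $K/2$. Then there are $z_0\in\mathbb R^d$ and $\lambda>0$ such that $T\big(b(z_0+\lambda\,\cdot)\big)\ge0$ for every $b\in\mathcal B$.*

*Proof.* Write $\mathcal B=\{\pi(W):W\in\mathcal A,\ W\succeq0\}$, with $\pi$ an affine map and $\mathcal A$ an affine subspace. After passing to the smallest face of the semidefinite cone that contains the feasible set, we may assume that $\mathcal A$ contains a positive definite matrix.

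For each $z$, the affine function $W\mapsto\pi(W)(z)$ is nonnegative on the feasible set. Semidefinite duality under Slater's condition gives $Y(z)\succeq0$ and $c(z)\ge0$ such that
$$\pi(W)(z)=\langle Y(z),W\rangle+c(z)\qquad\text{for all }W\in\mathcal A.$$

We use two standard facts [6]. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic function on $\mathbb R^d$ is analytic on a dense open set. By the first fact, take $Y$ and $c$ semialgebraic. Let $U$ be the span of $\sqrt c$ and the entries of $Y^{1/2}$. Since $\langle Y,W\rangle=\|Y^{1/2}W^{1/2}\|_F^2$ for $W\succeq0$, every $b\in\mathcal B$ is a sum of squares of elements of $U$. By the second fact, all elements of $U$ are analytic on some ball with center $z_0$. We restrict $U$ to this ball. If $U=\{0\}$, then $\mathcal B=\{0\}$ and there is nothing to prove.

Choose a basis $(u_i)$ of $U$ adapted to the filtration by order of vanishing at $z_0$. Its lowest homogeneous Taylor terms $q_i$, of degrees $r_i$, are then linearly independent. As $\lambda\to0$, the vector
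$$\mathbf u_\lambda=\big(\lambda^{-r_i}u_i(z_0+\lambda\,\cdot)\big)_i$$
converges to $\mathbf q=(q_i)_i$ uniformly on the unit ball $\mathbb B$.

Suppose the conclusion fails. Then there are $\lambda_j\to0$ and $b_j\in\mathcal B$ with $T(b_j(z_0+\lambda_j\,\cdot))<0$. Let $g_j$ be the positive multiple of $b_j(z_0+\lambda_j\,\cdot)$ with $\int_{\mathbb B}g_j=1$. For large $j$, we have $g_j=\mathbf u_{\lambda_j}^\top G_j\mathbf u_{\lambda_j}$ on $\mathbb B$ for some $G_j\succeq0$. Hence
$$\Big\langle G_j,\int_{\mathbb B}\mathbf u_{\lambda_j}\mathbf u_{\lambda_j}^\top\Big\rangle=1.$$
The integrals converge to a positive definite matrix, so the $G_j$ are bounded.

Along a subsequence, $G_j\to G\succeq0$, and $g_j\to g=\mathbf q^\top G\mathbf q$ uniformly on $\mathbb B$, hence in $\mathcal F_K$. The limit $g$ is a sum of squares of polynomials, and it is nonzero because $\int_{\mathbb B}g=1$. These polynomials have degree at most $K/2$, since leading forms of squares cannot cancel. Thus $T(g)>0$, which contradicts $T(g_j)<0$. $\square$

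**Completing the proof.** Take $P,Q$ from Lemma 2, and put $T=\mathbb E_Q-(1-\varepsilon)\mathbb E_P$. Apply Lemma 3 to the projection of $\mathcal C$ onto its second component. Let $\tilde P,\tilde Q$ be the images of $P,Q$ under $z\mapsto z_0+\lambda z$.

Invertible affine maps preserve $D_4$, so $D_4(\tilde P,\tilde Q)\ge1-\varepsilon$. By Theorem 1(b), the same holds for $H_4$. On the other hand, every $(a,b)\in\mathcal C$ satisfies
$$\mathbb E_{\tilde P}a+\mathbb E_{\tilde Q}b\ \ge\ (1-\varepsilon)\,\mathbb E_{\tilde P}(a+b)\ \ge\ 1-\varepsilon.$$
Hence $B(\tilde P,\tilde Q)\le\varepsilon$. $\square$

### A.5 Proof of Theorem 4

We use two published results.

- **Feige's inequality** [10]. If $Z_1,\dots,Z_m$ are independent and nonnegative with $\mathbb EZ_i\le1$, then $\Pr\big[\sum Z_i<\sum\mathbb EZ_i+1\big]\ge1/13$.
- **The VC bound** [24, Theorem 8.3.23]. For a class of sets of VC dimension at most $N$, the empirical measure of $m$ independent samples has expected uniform error $O(\sqrt{N/m})$.

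**(a)** Write $H=H_{\mathcal F}(P,Q)$. Let $\mathcal L_j$ and $\mathrm{Adv}_j$ be the empirical versions of $\mathcal L$ and $\mathrm{Adv}$ on block $j$. Since $\mathcal L(0)=1$, we can fix $f^*\in\mathcal F$ with
$$\mathcal L(f^*)\le\min\{1,\ 1-H+1/m\}.$$
Apply Feige's inequality to $Z_i=(1-f^*(X_i))_++f^*(Y_i)_+$. With probability at least $1/13$,
$$\mathcal L_j(f_j)\le\mathcal L_j(f^*)\le1-H+2/m.\tag{7}$$

Because $\mathcal F$ is a vector space of dimension at most $N$ containing the constants, the sets $\{f>s\}$ have VC dimension at most $N$. Also $[f]=\int_0^1\mathbf 1\{f>s\}\,ds$. The VC bound and Markov's inequality show that, with probability at least $25/26$,
$$\sup_{f\in\mathcal F}\big|\mathrm{Adv}_j([f])-\mathrm{Adv}([f])\big|\le C_0\sqrt{N/m},\tag{8}$$
where $C_0$ is universal.

Thus (7) and (8) hold together with probability at least $1/26$. The blocks are independent, so some block satisfies both, except with probability $e^{-J/26}\le\delta/2$. For that block, the empirical form of (3) gives
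$$\mathrm{Adv}([f_j])\ge H-2/m-C_0\sqrt{N/m}.$$

Now condition on the first $n$ pairs. By Hoeffding's inequality, $|\hat A_j-\mathrm{Adv}([f_j])|\le\tau$ for all $j$, except with probability $2Je^{-n\tau^2}=\delta/2$. Outside the two exceptional events,
$$H-2/m-C_0\sqrt{N/m}-2\tau\ \le\ \hat L\ \le\ \mathrm{Adv}(\hat h).$$
The claim follows from $m\ge n/(2J)$, $J=O(\ln(2/\delta))$ and $\ln(4J/\delta)=O(\ln(2/\delta))$.

**(b)** Choose $k$ disjoint groups of $\lfloor d/k\rfloor$ coordinates. Let $\Omega$ be the set of 0/1 vectors with exactly one 1 in each group and no other nonzero entry. It is the zero set of the nonnegative quartic
$$\sum_ix_i^2(1-x_i)^2+\sum_{\text{groups }G}\Big(\sum_{i\in G}x_i-1\Big)^2+\sum_{i\text{ ungrouped}}x_i^2.$$
On $\Omega$, the indicator of each point is a monomial of degree $k$. A law on $\Omega$ is therefore determined, among all laws on $\mathbb R^d$, by its moments of order at most $k$. So $D_k=\mathrm{TV}$ for such laws.

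Let $M=\lfloor|\Omega|/2\rfloor$, and pick $2M$ distinct points $x^j,y^j\in\Omega$, $j\le M$. Let $Q$ be uniform on them, and put $\gamma=\min\{1/2,\sqrt{M/(32n)}\}$. For $\sigma\in\{\pm1\}^M$, define
$$P_\sigma(x^j)=\frac{1+\gamma\sigma_j}{2M},\qquad P_\sigma(y^j)=\frac{1-\gamma\sigma_j}{2M}.$$
Then $D_k(P_\sigma,Q)=\gamma/2$, and
$$\mathrm{Adv}(h)=\frac{\gamma}{2M}\sum_j\sigma_j\big(h(x^j)-h(y^j)\big).$$

Two laws $P_\sigma$ that differ in one sign have Kullback–Leibler divergence $\frac\gamma M\ln\frac{1+\gamma}{1-\gamma}\le4\gamma^2/M$. By Pinsker's inequality, the corresponding laws of the data are within TV distance $\sqrt{2n\gamma^2/M}\le1/4$. For uniform $\sigma$, each summand above therefore has expectation at most $1/4$, and $\mathbb E\,\mathrm{Adv}(h)\le\gamma/8$.

The deficit $D_k-\mathrm{Adv}(h)$ lies in $[0,\gamma]$ and has mean at least $3\gamma/8$. Hence, for some $\sigma$, it is at least $\gamma/8$ with probability at least $1/4$. Since $M\ge\lfloor d/k\rfloor^k/4$, this proves the claim. $\square$
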